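\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\vphi}{\varphi}
\newcommand{\tphi}{\tilde\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Dsym}{D^{\mathrm{sym}}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Transport Forms of Relative Smoothness]{Transport Forms of Relative Smoothness:\\ Characterization, Rigidity and Flexibility}
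\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Elshiaty and Petra showed that four of the five classical descriptions of a Lipschitz Riemannian gradient carry over to relative smoothness on dually flat manifolds. The fifth, the transport form, fails when the metric is frozen at the base point. We restore it, with the same constant, by averaging the metric along the primal geodesic. The completed characterization holds on every statistical manifold and comes from a single inequality that is sharp along every embedded geodesic. We then study the frozen form in dimension at least two. It holds with unchanged constant only for quadratic potentials. Nevertheless, every potential satisfying an explicit boundary condition has $C^1$-small, nearly conformal perturbations for which it holds up to a factor $1+\eps$. If the boundary condition fails, no such perturbation gives any finite factor.
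\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A function $f$ is $L$-smooth relative to a convex potential $\vphi$ if $\partial^2f\preceq L\,\partial^2\vphi$. In the analysis of mirror descent, this inequality takes over the role of a Lipschitz gradient \cite{BBT,LFN,BSTV}. It supplies a descent lemma, but it is less clear what it says about the size of a gradient difference.

Elshiaty and Petra \cite{EP} placed this question in the dually flat geometry of the metric $g=\partial^2\vphi$. For the Levi--Civita connection, a Lipschitz gradient can be described by a norm, a Hessian, a pairing, a Taylor or a transport inequality; see \cite[Section~10.4]{Boumal} and \cite[Section~2.1]{EP}. The main result of \cite{EP}, their Theorem~3.1, gives counterparts of the first four, each equivalent to $-Lg\preceq\partial^2f\preceq Lg$. The literal counterpart of the fifth is the \emph{frozen transport form}
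\begin{equation}\label{eq:frozen}
 \|\partial f(y)-\partial f(x)\|_{g(x)^{-1}}\le L\,\|\partial\vphi(y)-\partial\vphi(x)\|_{g(x)^{-1}}
 \qquad\text{for all }x,y .
\end{equation}
They show that \eqref{eq:frozen} implies relative smoothness, and that for the negative entropy the converse fails with every constant. This leaves two questions. Is there a transport form that is equivalent to the other four? And for which potentials can \eqref{eq:frozen} itself be added to the list? Theorems~\ref{thm:main} and~\ref{thm:frozen} answer them.

\subsection*{Related Work}
The closest result is \cite[Proposition~3.15]{EP}, which recovers \eqref{eq:frozen} for convex $f$ up to a distortion factor that depends on $x,y$ and may be unbounded. Zhang \cite[Proposition~2.13]{Zhang} obtains a Lipschitz-like bound for points at bounded distance, under an assumption on the conditioning of the kernel. Other substitutes for the Lipschitz inequality use divergences in place of norms. They include relative Lipschitzness \cite{CST}, Bregman cocoercivity \cite{DEH}, and the conjugate characterizations in \cite{LTP,TW}. For the negative entropy, Bregman cocoercivity is an exact interpolation condition \cite[Theorem~5.11]{Dragomir}.

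Several of our tools are borrowed. Averaging a Hessian along a step is standard for quasi-Newton methods \cite[Section~6.1]{NW}, and the weighted geodesic energy is the canonical divergence of Ay and Amari \cite{AA}. Proposition~\ref{prop:rigid} is a smooth, nearly conformal relative of the theorem of Johansen \cite{Johansen} and Bronshtein \cite{Bronshtein} that extremal convex functions are dense. Its proof uses the triangle argument for indecomposable polytopes \cite{Shephard}, and nested oscillations in the spirit of the laminate counterexamples to $L^1$ estimates in \cite{CFM}.

\subsection*{Contribution and Organisation}
\begin{enumerate}
\item \textit{The complete characterization} (Theorem~\ref{thm:main}).
 \begin{enumerate}
 \item \textit{Transport form.} We add to \cite[Theorem~3.1]{EP} a transport form and, for convex $f$, a cocoercive form. The constant remains $L$. No distortion factor, conditioning assumption, flatness or global chart is needed. The proof is short once the metric is averaged along the primal geodesic. The dual average used in \cite{EP} fails with every constant (Example~\ref{ex:dual}).
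 \item \textit{Sharpness.} One inequality implies the pairing, Taylor and transport forms. Up to closure, it describes exactly which Taylor remainders and gradient differences occur for functions defined near a geodesic.
 \end{enumerate}
\item \textit{The frozen form in dimension $n\ge2$} (Theorem~\ref{thm:frozen}).
 \begin{enumerate}
 \item \textit{Rigidity.} The form \eqref{eq:frozen} is equivalent to the others if and only if $\vphi$ is quadratic.
 \item \textit{Flexibility.} This rigidity is unstable. We determine exactly which potentials can be perturbed so that \eqref{eq:frozen} holds with some finite loss, and show that the loss can then be reduced to $1+\eps$. This is the most substantial part of the paper.
 \end{enumerate}
\end{enumerate}
Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:main} and~\ref{sec:frozen} state and prove the two theorems. Two auxiliary lemmas are proved in Appendix~\ref{app}.

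\subsection*{Notation}
Derivatives in affine coordinates are written $\partial$, the pairing of a covector with a vector is $\la\cdot,\cdot\ra$, and $|\cdot|$ is the Euclidean norm. A symmetric bilinear form $A$ is also viewed as a map from vectors to covectors. If $A\succ0$, then $\|v\|_A^2=A(v,v)$, and $\|\cdot\|_{A^{-1}}$ is the dual norm. An unadorned $\|\cdot\|$ on matrices is the spectral norm. We abbreviate $-A\preceq B\preceq A$ to $\pm B\preceq A$.

\section{Geometric Setting}\label{sec:setting}

\subsection{Statistical manifolds and the primal average}
A statistical manifold $(M,g,\nabla,\nabla^*)$ is a smooth Riemannian manifold with two torsion-free connections such that $Xg(Y,Z)=g(\nabla^*_XY,Z)+g(Y,\nabla_XZ)$. The Hessian $\Hess f:=\nabla df$ is symmetric, and taking $Y=\grad f$ gives
\begin{equation}\label{eq:hess}
 g(\nabla^*_v\grad f,w)=\Hess f(v,w).
\end{equation}
We call $f$ \emph{relatively $L$-smooth} if $\Hess f\preceq Lg$, and \emph{convex} if $\Hess f\succeq0$.

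Let $\gamma:[0,1]\to M$ be a \emph{primal geodesic}, that is, an affinely parametrized $\nabla$-geodesic. Put $x=\gamma(0)$, $y=\gamma(1)$ and $u=\dot\gamma(0)$. Let $P_t$ be the $\nabla$-parallel transport along $\gamma$ from $0$ to $t$, so that $\dot\gamma(t)=P_tu$. On $T_xM$ define
\[
 g_t(v,w):=g(P_tv,P_tw),\qquad \bar g:=\int_0^1g_t\,dt,\qquad a:=\bar g\,u .
\]
We call $\bar g$ the \emph{primal average} of the metric. The energy and the weighted energy of $\gamma$ are
\[
 E(\gamma):=\int_0^1\|u\|_{g_t}^2\,dt=\|u\|_{\bar g}^2=\|a\|_{\bar g^{-1}}^2,
 \qquad
 D(\gamma):=\int_0^1(1-t)\|u\|_{g_t}^2\,dt .
\]
The Taylor remainder and the transported gradient difference, written as a covector, are
\[
 R_f:=f(y)-f(x)-df_x(u),\qquad
 \Delta_f:=g_x\bigl(P^{\nabla^*}_{1\to0}\grad f(y)-\grad f(x),\,\cdot\,\bigr)=df_y\circ P_1-df_x .
\]
The last equality holds because the two transports are adjoint. Put $A_t(v,w):=\Hess f(P_tv,P_tw)$. Then $\frac{d}{dt}(df_{\gamma(t)}\circ P_t)=A_tu$ and $(f\circ\gamma)''(t)=A_t(u,u)$. Hence
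\begin{equation}\label{eq:integrals}
 R_f=\int_0^1(1-t)A_t(u,u)\,dt,\qquad \Delta_f=\int_0^1A_tu\,dt .
\end{equation}

\subsection{Dually flat manifolds}\label{sec:flat}
As in \cite{EP}, a \emph{potential} is a smooth function $\vphi$ on an open convex set $M\subset\R^n$ such that $g=\partial^2\vphi\succ0$ and $M^*=\partial\vphi(M)$ is convex. The map $x\mapsto\eta_x:=\partial\vphi(x)$ is a diffeomorphism of $M$ onto the open set $M^*$. The connection $\nabla$ is the standard one on $\R^n$, so
\[
 u=y-x,\qquad \bar g=\int_0^1g(x+tu)\,dt,\qquad a=\eta_y-\eta_x,\qquad \Delta_f=\partial f(y)-\partial f(x).
\]
Moreover, $D(\gamma)$ is the Bregman divergence $D(y,x)=\vphi(y)-\vphi(x)-\la\eta_x,u\ra$, and $E(\gamma)=\la a,u\ra$ is its symmetrization $\Dsym(x,y)$.

\section{The Complete Characterization of Relative Smoothness}\label{sec:main}

\begin{theorem}[Characterization with a transport form]\label{thm:main}
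Let $(M,g,\nabla,\nabla^*)$ be a statistical manifold, $f\in C^2(M)$ and $L\ge0$. Consider the following conditions, required for all $v\in TM$ and all primal geodesics $\gamma$:
\begin{enumerate}
\item[(N)] the norm form $\|\nabla^*_v\grad f\|_g\le L\|v\|_g$;
\item[(H)] the Hessian form $|g(\nabla^*_v\grad f,v)|\le L\|v\|_g^2$;
\item[(P)] the pairing form $|\la\Delta_f,u\ra|\le L\,E(\gamma)$;
\item[(T)] the Taylor form $|R_f|\le L\,D(\gamma)$;
\item[(Tr)] the transport form $\|\Delta_f\|_{\bar g^{-1}}\le L\|a\|_{\bar g^{-1}}$;
\item[(J)] the joint form: for all $s\in\R$ and $w\in T_xM$,
\[
 |sR_f+\la\Delta_f,w\ra|\le L\int_0^1\|u\|_{g_t}\,\|w+s(1-t)u\|_{g_t}\,dt .
\]
\end{enumerate}
Then the following statements hold.
\begin{enumerate}
\item[(a)] The six conditions are equivalent.
\item[(b)] Relative $L$-smoothness is equivalent to each of {\rm(H)}, {\rm(P)}, {\rm(T)} with the absolute value removed. For convex $f$ it is equivalent to each of the six conditions, and to
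\begin{equation}\tag{C}
 \|\Delta_f\|_{\bar g^{-1}}^2\le L\la\Delta_f,u\ra\qquad\text{for all primal geodesics.}
\end{equation}
\item[(c)] The joint form is sharp. Let $L>0$ and let $\gamma$ be an injective primal geodesic. The pairs $(R,\Delta)\in\R\times T_x^*M$ that satisfy the inequalities in {\rm(J)} form the closure of the set of pairs $(R_f,\Delta_f)$, where $f$ ranges over the smooth functions defined and satisfying {\rm(H)} on some neighborhood of $\gamma$.
\end{enumerate}
\end{theorem}

In the setting of Section~\ref{sec:flat}, the assertions about (N), (H), (P) and (T) are those of \cite[Theorem~3.1]{EP}. There (Tr) is \eqref{eq:frozen} with $\bar g$ in place of $g(x)$. For the Levi--Civita connection we have $\bar g=g_x$, and (Tr) is exactly the classical definition of an $L$-Lipschitz gradient.

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{The equivalences}

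\begin{proof}[Proof of (a) and (b)]
By \eqref{eq:hess}, the operator $v\mapsto\nabla^*_v\grad f$ is self-adjoint. Hence (N) and (H) are equivalent, and both say that $|\Hess f(v,w)|\le L\|v\|_g\|w\|_g$. By \eqref{eq:integrals},
\begin{equation}\label{eq:joint}
 sR_f+\la\Delta_f,w\ra=\int_0^1A_t\bigl(u,\,w+s(1-t)u\bigr)\,dt,
\end{equation}
so (H) implies (J). Taking $s=1$ and $w=0$ in (J) gives (T). Taking $s=0$ and using the Cauchy--Schwarz inequality in $t$ gives $|\la\Delta_f,w\ra|\le L\|u\|_{\bar g}\|w\|_{\bar g}$ for all $w$, which is (Tr). The case $w=u$ of this inequality is (P).

Now apply (P) or (T) to the geodesic with initial velocity $\eps v\in T_xM$, and divide by $\eps^2$. As $\eps\to0$, we have $A_t\to\Hess f(x)$ and $g_t\to g_x$ uniformly in $t$, so \eqref{eq:integrals} yields (H). This proves (a). The same limit, together with \eqref{eq:integrals} for the converse direction, proves the one-sided equivalences.

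For convex $f$, relative $L$-smoothness is (H). If it holds, then $\bar A:=\int_0^1A_t\,dt$ satisfies $0\preceq\bar A\preceq L\bar g$ and $\Delta_f=\bar Au$. Therefore
\[
 \la\Delta_f,w\ra^2\le\bar A(u,u)\,\bar A(w,w)\le L\la\Delta_f,u\ra\,\|w\|_{\bar g}^2
\]
for all $w$, which is (C). Conversely, (C) implies (Tr) because $\la\Delta_f,u\ra\le\|\Delta_f\|_{\bar g^{-1}}\|a\|_{\bar g^{-1}}$.
\end{proof}

\subsubsection{Sharpness}
Along a single geodesic the Hessian can be prescribed freely.

\begin{lemma}[Prescribed Hessian]\label{lem:jet}
Let $\gamma$ be an injective primal geodesic and $(A_t)_{t\in[0,1]}$ a smooth family of symmetric forms on $T_xM$. There is a smooth $f$ near $\gamma$ with $\Hess f(P_tv,P_tw)=A_t(v,w)$ for all $t,v,w$.
\end{lemma}

See Appendix~\ref{app:jet} for the proof.

\begin{proof}[Proof of (c)]
Let $\mathcal K$ be the set of pairs given by the integrals \eqref{eq:integrals}, as $(A_t)$ ranges over the smooth families with $\pm A_t\prec Lg_t$. This set is convex, bounded and symmetric. By Lemma~\ref{lem:jet} and continuity, each of its elements comes from a function satisfying (H) near $\gamma$. By \eqref{eq:joint}, all such functions satisfy the inequalities in (J). It therefore suffices to show that the support function of $\mathcal K$ at $(s,w)$ is at least the right-hand side of (J).

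Put $z_t=w+s(1-t)u$ and let $\eps>0$. For each $t$ there is a symmetric form $A$ with
\[
 \pm A\prec Lg_t,\qquad A(u,z_t)>L\|u\|_{g_t}\|z_t\|_{g_t}-\eps .
\]
Indeed, take $A=0$ if $z_t=0$. Otherwise take a multiple of $g_t(Q\,\cdot,\cdot)$, where $Q$ is a self-adjoint $g_t$-isometry sending the direction of $u$ to that of $z_t$. Both inequalities persist for nearby $t$ and are convex in $A$. A partition of unity on $[0,1]$ thus gives a smooth family satisfying them for all $t$. Integrate and let $\eps\to0$.
\end{proof}

\subsection{The dual average fails}
In \cite[Remark~3.14]{EP} the pairing form is rewritten with the \emph{dual} average $\bar H=\int_0^1\partial^2\vphi^*(\eta_x+ta)\,dt$, where $\vphi^*$ is the Legendre conjugate. Both $\bar H$ and $\bar g^{-1}$ map $a$ to $u$, so the pairing form cannot tell them apart. The transport form can.

\begin{example}\label{ex:dual}
Let $M=\{x\in\R^2_{++}:x_0:=1-x_1-x_2>0\}$, $\vphi=\sum_{i=0}^2x_i\ln x_i$ and $f=x_2\ln x_2$. Both $f$ and $\vphi-f$ are convex. Here $\eta_i=\ln(x_i/x_0)$ and $g^{-1}=\diag(x)-xx^\top$. Take $\eta_x=(K,0)$ and $\eta_y=(-K,0)$ with $K\ge2$. Then
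\[
 \Delta_f=(0,d),\qquad d=\ln\frac{2+e^K}{2+e^{-K}}\ge K-\ln3 .
\]
On the second half of the dual segment the second primal coordinate lies in $[\frac13,\frac12]$, so $\bar H_{22}\ge\frac19$. Thus $\|\Delta_f\|_{\bar H}^2\ge(K-\ln3)^2/9$, while $\|a\|_{\bar H}^2=\la a,u\ra\le2K$. No constant $L$ gives $\|\Delta_f\|_{\bar H}\le L\|a\|_{\bar H}$ for all $x,y$.
\end{example}

\section{The Frozen Transport Form}\label{sec:frozen}

From now on $\vphi$ is a potential as in Section~\ref{sec:flat}. Let $\F(\vphi):=\{f\in C^2(M):\pm\partial^2f\preceq g\}$ and
\[
 \tau(\vphi):=\sup_{f\in\F(\vphi)}\ \sup_{x\ne y}\ \frac{\|\partial f(y)-\partial f(x)\|_{g(x)^{-1}}}{\|\eta_y-\eta_x\|_{g(x)^{-1}}}\ \in[1,\infty].
\]
Thus (N) implies \eqref{eq:frozen} with $\tau(\vphi)L$ in place of $L$, and this factor is optimal. Letting $y\to x$ shows that \eqref{eq:frozen} implies (N). So the frozen form can be added to Theorem~\ref{thm:main}(a) precisely when $\tau(\vphi)=1$. By (Tr), this is always the case for $n=1$.

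Write $x\to\infty_M$ if $x$ leaves every compact subset of $M$. The rescaled frozen norm
\[
 \nu_x(\xi):=\lambda_{\min}(g(x))^{1/2}\,\|\xi\|_{g(x)^{-1}}
\]
satisfies $\max_{|\xi|=1}\nu_x(\xi)=1$. Our boundary condition is
\begin{equation}\tag{B}
 \liminf_{x\to\infty_M}\nu_x(\xi-\eta_x)>0\qquad\text{for every }\xi\in M^* .
\end{equation}

\begin{definition}\label{def:pert}
A potential $\tphi$ on $M$, with metric $\tilde g$ and with $\partial\tphi(M)=M^*$, is an \emph{$\eps$-perturbation} of $\vphi$ if
\begin{enumerate}
\item $|\tphi-\vphi|+|\partial\tphi-\partial\vphi|$ is at most $\eps$ on $M$ and tends to $0$ as $x\to\infty_M$;
\item $\tphi=\vphi$ outside a set of Lebesgue measure at most $\eps$;
\item for every $x\in M$ there is $\mu\in(0,1]$ with $\mu\,g(x)\preceq\tilde g(x)\preceq(1+\eps)\mu\,g(x)$.
\end{enumerate}
\end{definition}

By (3), the two metrics are conformal up to a factor $1+\eps$. The conformal factor $\mu$ may be very small.

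\begin{theorem}[Rigidity and flexibility]\label{thm:frozen}
Let $\vphi$ be a potential in dimension $n\ge2$.
\begin{enumerate}
\item[(a)] We have $\tau(\vphi)=1$ if and only if $\vphi$ is quadratic. For every other potential, some smooth convex $f\in\F(\vphi)$ violates \eqref{eq:frozen} with $L=1$.
\item[(b)] The following are equivalent:
 \begin{enumerate}
 \item[(i)] $\vphi$ satisfies {\rm(B)};
 \item[(ii)] for some $\eps>0$ there is an $\eps$-perturbation $\tphi$ of $\vphi$ with $\tau(\tphi)<\infty$;
 \item[(iii)] for every $\eps>0$ there is an $\eps$-perturbation $\tphi$ of $\vphi$ with $\tau(\tphi)\le1+\eps$.
 \end{enumerate}
\end{enumerate}
\end{theorem}

Since $\vphi$ is a perturbation of itself, (B) is necessary for $\tau(\vphi)<\infty$. Without perturbing, it is not sufficient; see Example~\ref{ex:strip}.

\subsection{Rigidity}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}(a)]
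If $\vphi$ is quadratic, then $\bar g=g(x)$, and (Tr) gives $\tau(\vphi)=1$. Conversely, suppose that every smooth convex $f\in\F(\vphi)$ satisfies \eqref{eq:frozen} with $L=1$. We show that $\partial^3\vphi=0$.

Fix $x\in M$ and put $d=D(\cdot,x)$. This convex function has a strict minimum at $x$, so $\{d\le3\delta\}$ is compact for some $\delta>0$. Choose a smooth convex $h:\R\to\R$ with $h=0$ on $(-\infty,\delta]$, $h'>0$ on $(\delta,\infty)$ and $h'=1$ on $[3\delta,\infty)$. Choose $\chi\in C_c^\infty(\{d<3\delta\})$ with $\chi=1$ on $\{d\le2\delta\}$. For $\xi\in\R^n$ and $\Lambda>0$ put
\[
 \psi(z):=\tfrac12\chi(z)\la\xi,z\ra^2+\Lambda\,h(d(z)).
\]
We have $\partial^2(h\circ d)\succeq h'(d)\,g$. Hence $\partial^2\psi\succeq0$ on $\{d<2\delta\}$, and for large $\Lambda$ also on the compact set $\{2\delta\le d\le3\delta\}$. On $\{d>3\delta\}$ we have $\partial^2\psi=\Lambda g$. Thus $0\preceq\partial^2\psi\preceq\Lambda'g$ on $M$ for some $\Lambda'$, and $f=\vphi-t\psi$ is a convex element of $\F(\vphi)$ for small $t>0$.

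Let $y\ne x$ with $d(y)<\delta$. Then $\Delta_f=a-t\la\xi,u\ra\xi$. Differentiating the inequality $\|\Delta_f\|^2_{g(x)^{-1}}\le\|a\|^2_{g(x)^{-1}}$ at $t=0$ gives
\[
 \la\xi,u\ra\,\la\xi,g(x)^{-1}a\ra\ge0 .
\]
Since $\xi$ is arbitrary, $g(x)^{-1}a$ is a multiple of $u$. Apply this to $y=x+sv$ with $s$ small. If $g_x(v,w)=0$, we obtain
\[
 0=\la\eta_{x+sv}-\eta_x,w\ra=\tfrac12s^2\,\partial^3\vphi(x)[v,v,w]+O(s^3).
\]
So the cubic form $v\mapsto\partial^3\vphi(x)[v,v,v]$ has zero derivative along the $g_x$-unit sphere. The sphere is connected and the form is odd, so the form vanishes.
\end{proof}

\subsection{Flexibility}
The frozen form holds trivially when $f$ is a multiple of the potential plus an affine function. We construct a perturbation for which every admissible $f$ is close to such a function. This controls distant pairs $x,y$. Nearby pairs are controlled by (Tr), because the perturbation is nearly conformal.

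\subsubsection{One segment}
We first modify a constant metric near a segment so that gradient differences along the segment have almost no component in a given transversal direction.

\begin{lemma}[Stiffening a segment]\label{lem:bar}
Let $n\ge2$, $0<\beta<\frac14$ and $\sigma>0$. There is $\omega=\omega(n,\beta,\sigma)\in(0,1]$ with the following property. Let $A\succ0$ be a matrix, let $p\ne q$ and $v$ satisfy $A(q-p,v)=0$, and let $U$ be an open neighborhood of $[p,q]$. Then there is $\psi\in C_c^\infty(U)$ such that:
\begin{enumerate}
\item[(1)] for every $z\in U$ there is $\mu\in[\omega,1]$ with $(1-\beta)\mu A\preceq A+\partial^2\psi(z)\preceq(1+\beta)\mu A$;
\item[(2)] every $f\in C^2(U)$ with $\pm\partial^2f\preceq A+\partial^2\psi$ satisfies
\[
 |\la\partial f(q)-\partial f(p),v\ra|\le\sigma\,\|q-p\|_A\|v\|_A .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $n$ and $\beta$. The lemma holds for $\sigma=1$, with $\psi=0$ and $\omega=1$. We find $\theta\in(0,1)$, depending only on $n$ and $\beta$, such that if the lemma holds for $\sigma$ with the constant $\omega$, then it holds for every $\sigma'>\theta\sigma$ with the constant $\theta\omega$. Finitely many such steps reach any positive number.

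Choose a smooth $1$-periodic function $b_1$ on $\R$ with $b_1(s)=s^2/2$ near $0$. Choose $b_2\in C_c^\infty(\R^{n-1})$ with $b_2(z')=|z'|^2/2$ for $|z'|\le2$. Put
\[
 \Lambda:=1+\sup|b_1''|+\sup\|\partial^2b_2\|,\qquad\theta:=1-\beta/\Lambda .
\]
The statement is invariant under affine changes of variables, under scaling $v$, and under scaling $A,\psi,f$ by a common positive factor. So we may assume $A=I$, $p=0$, $q=e_1$ and $v=e_2$. Take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on a convex open neighborhood $Z$ of $[0,e_1]$. Write $z=(s,z')\in\R\times\R^{n-1}$. For a large integer $m$, put $h=m^{-1/2}$ and
\[
 \psi_*(z):=-(1-\theta)\,\chi(z)\,\bigl[m^{-2}b_1(ms)+h^2b_2(z'/h)\bigr].
\]
The bracket tends to $0$ in $C^1(\R^n)$ as $m\to\infty$, and its Hessian has norm at most $\Lambda-1$. Hence $\|\partial^2\psi_*\|\le(1-\theta)\Lambda=\beta$ for large $m$.

For large $m$ the transversal segments
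\[
 J_k:=\bigl[\tfrac km e_1,\ \tfrac km e_1+he_2\bigr],\qquad k=0,\dots,m,
\]
lie in $Z$. They have pairwise disjoint open neighborhoods $U_k\subset Z$ on which $I+\partial^2\psi_*=\theta I$. Apply the lemma for $\sigma$ to the matrix $I$, the segment $J_k$, the vector $e_1$ and the set $U_k$. Call the resulting function $\psi_k$, and put
\[
 \psi:=\psi_*+\theta\sum_{k=0}^m\psi_k .
\]
On $U_k$ we have $I+\partial^2\psi=\theta(I+\partial^2\psi_k)$, so (1) holds there with $\mu\in[\theta\omega,\theta]$. Elsewhere it holds with $\mu=1$.

Let $f$ be as in (2). Applying the property of $\psi_k$ to $f/\theta$ gives
\[
 \bigl|\partial_1f(\tfrac kme_1+he_2)-\partial_1f(\tfrac kme_1)\bigr|\le\theta\sigma h .
\]
By (1) we have $\|\partial^2f\|\le2$ on the convex set $Z$. Therefore
\[
 |\partial_1f(se_1+he_2)-\partial_1f(se_1)|\le\theta\sigma h+4/m\qquad\text{for all }s\in[0,1].
\]
Integrating in $s$ and using $1/m=h^2$, we get
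\[
 |f(e_1+he_2)-f(e_1)-f(he_2)+f(0)|\le\theta\sigma h+4h^2 .
\]
Finally, $|f(z+he_2)-f(z)-h\,\partial_2f(z)|\le h^2$ for $z\in\{0,e_1\}$. Hence $|\partial_2f(e_1)-\partial_2f(0)|\le\theta\sigma+6h$, which is less than $\sigma'$ for large $m$.
\end{proof}

\subsubsection{The whole manifold}
For $f\in C^2(M)$ let $G_f:=\partial f\circ(\partial\vphi)^{-1}:M^*\to\R^n$. Since $M$ and $M^*$ are convex, the maps $\partial f$ and $G_f$ are Lipschitz on each compact set, uniformly over $f\in\F(2\vphi)$.

A \emph{test} is a tuple $(\xi,\xi',v,\sigma)$ with $\xi\ne\xi'$ in $M^*$, $|v|=1$, $\la\xi'-\xi,v\ra=0$ and $\sigma>0$. A function $f$ \emph{passes} the test if
\[
 |\la G_f(\xi')-G_f(\xi),v\ra|\le\sigma .
\]
Fix a homeomorphism $\Phi:M^*\to\R^n$, and put $\Omega_j:=\{j-1<|\Phi|<j+1\}$ for $j\ge0$. These sets form a locally finite open cover of $M^*$. They are relatively compact in $M^*$, consecutive ones intersect, and they are connected because $n\ge2$.

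\begin{lemma}[Locally finitely many tests suffice]\label{lem:tests}
Let $n\ge2$ and let $\delta:M\to(0,\infty)$ be continuous. One can choose, for each $j$, finitely many tests with $[\xi,\xi']\subset\Omega_j$, in such a way that every $f\in\F(2\vphi)$ passing all the chosen tests satisfies
\begin{equation}\label{eq:close}
 |\partial f-c\,\partial\vphi-b|\le\delta\quad\text{on }M,\qquad\text{for some }c\in\R,\ b\in\R^n .
\end{equation}
\end{lemma}

The proof, by compactness, is in Appendix~\ref{app:tests}. We now use Lemma~\ref{lem:bar} to enforce all these tests at once.

\begin{proposition}[Potentials with few relatively smooth functions]\label{prop:rigid}
Let $n\ge2$, let $\vphi$ be any potential, let $0<\eps\le1$, and let $\delta:M\to(0,\infty)$ be continuous. There is an $\eps$-perturbation $\tphi$ of $\vphi$ with $|\partial\tphi-\partial\vphi|\le\delta$ such that every $f\in\F(\tphi)$ satisfies \eqref{eq:close}.
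\end{proposition}

\begin{proof}
Decreasing $\delta$, we may assume that $\delta\le\eps$ and that $\delta(x)\to0$ as $x\to\infty_M$. Fix $\beta\in(0,\frac14)$ with
\begin{equation}\label{eq:beta}
 \frac{(1+\beta)(1+2\beta)}{(1-\beta)(1-2\beta)}\le1+\eps ,
\end{equation}
and take the tests of Lemma~\ref{lem:tests}.

\emph{Step 1: replacing a test by primal segments.} Consider a test $(\xi,\xi',v,\sigma)$ chosen for $\Omega_j$, and put $V=(\partial\vphi)^{-1}(\Omega_j)$. The dual geodesic $\zeta(t)=(\partial\vphi)^{-1}(\xi+t(\xi'-\xi))$, $t\in[0,1]$, lies in $V$ and satisfies $g(\zeta)\dot\zeta=\xi'-\xi$. So $v$ is $g$-orthogonal to $\dot\zeta$ at every point. Let
\[
 \Gamma:=\max_t\|\dot\zeta(t)\|_{g(\zeta(t))}\|v\|_{g(\zeta(t))},\qquad
 \sigma_0:=\frac{\sigma}{4\Gamma},\qquad\omega:=\omega(n,\beta,\sigma_0).
\]
For an integer $m$, put $p_i=\zeta(i/m)$ and $q_i=p_i+\dot\zeta(i/m)/m$. We call the segments $[p_i,q_i]$, $0\le i<m$, the \emph{bars} of the test, and attach to the $i$th bar the matrix $A=g(p_i)$. For large $m$ the bars lie in $V$ and satisfy
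\begin{gather}
 A(q-p,v)=0\quad\text{and}\quad\pm(g-A)\prec\beta\omega A\ \text{ on }[p,q],\qquad\text{for each bar }[p,q];\label{eq:bar1}\\
 \sum_{\text{bars}}\|q-p\|_A\|v\|_A\le\Gamma;\label{eq:bar2}\\
 \sup_{f\in\F(2\vphi)}\Bigl|G_f(\xi')-G_f(\xi)-\sum_{\text{bars}}\bigl(\partial f(q)-\partial f(p)\bigr)\Bigr|<\frac\sigma2 .\label{eq:bar3}
\end{gather}
For \eqref{eq:bar1}, note that $\omega$ does not depend on $m$. For \eqref{eq:bar3}, use $|q_i-p_{i+1}|=O(m^{-2})$ and the uniform Lipschitz bound for $\partial f$ on $\overline V$.

\emph{Step 2: making the bars disjoint.} The bars of all tests form a countable, locally finite family in $M$. The inclusion in $V$ and the properties \eqref{eq:bar1}--\eqref{eq:bar3} survive sufficiently small translations of the bars, with $A$ unchanged. They also survive the removal from a bar of finitely many sufficiently short, relatively open intervals. The remaining pieces then count as bars with the same $A$.

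Translate the bars one at a time so that no two lie on the same line. This is possible because $n\ge2$. Each bar then meets the union of the others in finitely many points. Remove short intervals around these points. The resulting bars are pairwise disjoint and still form a locally finite family.

\emph{Step 3: the perturbation.} For each bar let $U$ be its open $\varrho$-neighborhood, with $\varrho>0$ depending on the bar. Take these radii so small that the sets $U$ are pairwise disjoint, have total measure at most $\eps$, and satisfy
\[
 U\subset V,\qquad\pm(g-A)\preceq\beta\omega A\ \text{ on }U,\qquad\|A\|(\varrho+\varrho^2)\le\inf_V\delta .
\]
Let $\psi\in C_c^\infty(U)$ be given by Lemma~\ref{lem:bar} for this bar, its matrix $A$, and the $v$ and $\sigma_0$ of its test. Define $\tphi:=\vphi+\sum\psi$. The sum is locally finite, so $\tphi$ is smooth.

We check Definition~\ref{def:pert}. Property (2) is clear. By Lemma~\ref{lem:bar}(1) we have $\|\partial^2\psi\|\le\|A\|$, and each point of $U$ is within distance $\varrho$ of the complement of $U$. Hence $|\psi|+|\partial\psi|\le\|A\|(\varrho^2+\varrho)\le\delta$ on $U$. This gives (1) and the bound $|\partial\tphi-\partial\vphi|\le\delta$. On $U$ we have $\tilde g=(A+\partial^2\psi)+(g-A)$. With $\mu\ge\omega$ as in Lemma~\ref{lem:bar}(1), it follows that
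\begin{equation}\label{eq:gtilde}
 (1-2\beta)\mu A\preceq\tilde g\preceq(1+2\beta)\mu A,\qquad(1-\beta)A\preceq g\preceq(1+\beta)A .
\end{equation}
By \eqref{eq:beta}, this gives (3) with the factor $\mu(1-2\beta)/(1+\beta)$. Outside the sets $U$ we have $\tilde g=g$. In particular $\tilde g\succ0$ on $M$.

The maps $\partial\vphi$ and $\partial\tphi$ are thus injective on $M$, have positive Jacobian, and agree on the boundary of each $U$. By the Brouwer degree, $\partial\tphi(U)=\partial\vphi(U)$. They agree outside the sets $U$, so $\partial\tphi(M)=M^*$.

\emph{Step 4: passing the tests.} Let $f\in\F(\tphi)$. Since $\tilde g\preceq2g$, we have $f\in\F(2\vphi)$. By \eqref{eq:gtilde} and $\beta<\frac14$, we also have $\tilde g\preceq2(A+\partial^2\psi)$ on each $U$. So Lemma~\ref{lem:bar}(2) applies to $f/2$. For each test, \eqref{eq:bar2} and \eqref{eq:bar3} now give
\[
 |\la G_f(\xi')-G_f(\xi),v\ra|\le\frac\sigma2+2\sigma_0\Gamma=\sigma .
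\]
Lemma~\ref{lem:tests} yields \eqref{eq:close}.
\end{proof}

\subsubsection{The role of the boundary condition}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}(b)]
The implication (iii)$\Rightarrow$(ii) is trivial. Below, a tilde marks objects belonging to $\tphi$.

\emph{(ii)$\Rightarrow$(i).} Let $\xi\in M^*$ and write $\xi=\partial\tphi(y)$. There are $c>0$ and compactly supported $f_1,\dots,f_n\in\F(\tphi)$ with $\partial f_i(y)=ce_i$. For $x$ outside their supports,
\[
 c\,\tilde\nu_x(e_i)\le\tau(\tphi)\,\tilde\nu_x(\xi-\tilde\eta_x),
 \qquad
 \sum_i\tilde\nu_x(e_i)^2=\lambda_{\min}(\tilde g(x))\tr\bigl(\tilde g(x)^{-1}\bigr)\ge1 .
\]
Definition~\ref{def:pert}(3) gives $\tilde\nu_x\le(1+\eps)^{1/2}\nu_x$. Since $\nu_x\le|\cdot|$, we conclude that
\[
 \nu_x(\xi-\eta_x)\ge\frac{c}{\tau(\tphi)\sqrt{n(1+\eps)}}-|\tilde\eta_x-\eta_x| .
\]
The last term tends to $0$ as $x\to\infty_M$, so (B) holds.

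\emph{(i)$\Rightarrow$(iii).} Let $0<\alpha<\min\{1,\eps\}$. Call a pair $(x,y)\in M\times M$ \emph{near} if
\[
 (1+\alpha)^{-1}g(x)\prec g(z)\prec(1+\alpha)g(x)\qquad\text{for all }z\in[x,y],
\]
and \emph{far} otherwise. The near pairs form an open set containing the diagonal.

We claim that, for every compact $K\subset M$, the quantity $\nu_x(\eta_y-\eta_x)$ is bounded away from $0$ on the far pairs with $x\in K$ or $y\in K$. Suppose that it tends to $0$ along such pairs $(x_k,y_k)$. If $x_k\to x\in M$ along a subsequence, then $\eta_{y_k}\to\eta_x$ and $y_k\to x$ along it. These pairs are eventually near, a contradiction. Otherwise $x_k\to\infty_M$, and along a subsequence $y_k\to y\in K$. Then
\[
 \nu_{x_k}(\eta_y-\eta_{x_k})\le\nu_{x_k}(\eta_{y_k}-\eta_{x_k})+|\eta_y-\eta_{y_k}|\to0,
\]
contrary to (B). This proves the claim.

By the claim and a partition of unity, there is a continuous $\delta:M\to(0,\infty)$ with
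\begin{equation}\label{eq:far}
 \delta(x)+\delta(y)\le\alpha\,\nu_x(\eta_y-\eta_x)\qquad\text{for all far pairs.}
\end{equation}
Fix $x_0\ne y_0$ in $M$, and decrease $\delta$ so that also $(\delta(x_0)+\delta(y_0))|y_0-x_0|\le\alpha\Dsym(x_0,y_0)$. Let $\tphi$ be the $\alpha$-perturbation given by Proposition~\ref{prop:rigid} for this $\delta$. Let $f\in\F(\tphi)$, with $c$ as in \eqref{eq:close}. For any $x,y$, put $a=\eta_y-\eta_x$ and $\tilde a=\tilde\eta_y-\tilde\eta_x$. Then
\begin{equation}\label{eq:errors}
 |\Delta_f-ca|\le\delta(x)+\delta(y),\qquad|\tilde a-a|\le\delta(x)+\delta(y).
\end{equation}
The pairing form (P) for $\tphi$ reads $|\la\Delta_f,u\ra|\le\la\tilde a,u\ra$. At $(x_0,y_0)$ it gives $|c|-\alpha\le1+\alpha$, so $|c|\le1+2\alpha$.

If $(x,y)$ is far, then \eqref{eq:far} and \eqref{eq:errors} give $\nu_x(\Delta_f)\le(1+3\alpha)\nu_x(a)$ and $\nu_x(\tilde a)\ge(1-\alpha)\nu_x(a)$. Hence
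\[
 \|\Delta_f\|_{g(x)^{-1}}\le\frac{1+3\alpha}{1-\alpha}\,\|\tilde a\|_{g(x)^{-1}} .
\]
If $(x,y)$ is near, let $\lambda(z)$ be the least eigenvalue of $g(x)^{-1}\tilde g(z)$. By Definition~\ref{def:pert}(3),
\[
 \lambda(z)\,g(x)\preceq\tilde g(z)\preceq(1+\alpha)^3\lambda(z)\,g(x)\qquad\text{for }z\in[x,y].
\]
The primal average of $\tilde g$ obeys the same bounds, with $\lambda$ replaced by its mean. So (Tr) for $\tphi$ gives
\[
 \|\Delta_f\|_{g(x)^{-1}}\le(1+\alpha)^{3/2}\,\|\tilde a\|_{g(x)^{-1}} .
\]
In both cases, replacing $g(x)$ by $\tilde g(x)$ costs a factor of at most $(1+\alpha)^{1/2}$. Thus $\tau(\tphi)\le1+\eps$ if $\alpha$ was chosen small enough.
\end{proof}

\subsection{Examples}

\begin{example}[Negative entropy]
Let $\vphi=\sum_{i=1}^2(x_i\ln x_i-x_i)$ on $\R^2_{++}$. For $\xi=0$ and $x=(1,e^{-K})$ we have $\nu_x(\xi-\eta_x)=Ke^{-K/2}\to0$ as $K\to\infty$. So (B) fails. The failure of the frozen form found in \cite[Example~3.13]{EP} therefore persists under every perturbation in the sense of Definition~\ref{def:pert}.
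\end{example}

\begin{example}[Bounded condition number]
Suppose that each $g(x)$ has condition number at most $k$. Then so does $\bar g$. Hence (Tr) gives $|\Delta_f|\le\sqrt k\,|a|$ for $f\in\F(\vphi)$, and $\tau(\vphi)\le k$. For the quartic kernel $\frac14|x|^4+\frac12|x|^2$ of \cite{LFN,BSTV}, we obtain $1<\tau(\vphi)\le3$ in every dimension $n\ge2$.
\end{example}

\begin{example}[Burg entropy]
Let $\vphi=-\sum_i\ln x_i$ on $\R^n_{++}$, with $n\ge2$. The condition number is unbounded, but
\[
 \sqrt{4n-3}\le\tau(\vphi)\le2\sqrt n+2 .
\]
To see this, rescale the coordinates so that $x=(1,\dots,1)$. Then $g(x)=I$, $a_i=1-1/y_i$ and $\bar g=\diag(1-a_i)$. Let $f\in\F(\vphi)$ and $r=|a|$. If $r\le1-\frac1{2n}$, then (Tr) gives $|\Delta_f|^2\le\frac{1+r}{1-r}r^2\le4nr^2$.

For larger $r$, we use $|\partial_i\partial_jf(z)|\le1/(z_iz_j)$. Travel from $x$ to $y$ by raising the $i$th coordinate to $T$, changing the other coordinates, and lowering the $i$th again. Letting $T\to\infty$ gives $|(\Delta_f)_i|\le1+1/y_i=2-a_i$. Hence $|\Delta_f|\le2\sqrt n+r\le(2\sqrt n+2)r$.

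For the lower bound, take $f(z)=-\frac K\pi\sin\bigl(\frac\pi K\sum_i\ln z_i\bigr)$, which satisfies $\pm\partial^2f\preceq(1+\pi n/K)g$, and $y=(e^K,1,\dots,1)$. As $K\to\infty$, we have $a\to e_1$ and $\Delta_f\to(1,2,\dots,2)$.
\end{example}

\begin{example}[The perturbation is needed]\label{ex:strip}
Let $\vphi=-\ln x_1-\ln(1-x_2^2)$ on $(0,\infty)\times(-1,1)$. Then $M^*=(-\infty,0)\times\R$ and $g=\diag(x_1^{-2},g_{22})$, with $g_{22}=2(1+x_2^2)/(1-x_2^2)^2\ge2$. Moreover,
\[
 \nu_x(\xi-\eta_x)^2=\min\{x_1^{-2},g_{22}\}\Bigl[(1+x_1\xi_1)^2+\frac{\bigl((1-x_2^2)\xi_2-2x_2\bigr)^2}{2(1+x_2^2)}\Bigr].
\]
If $x_1\to\infty$, the lower limit is at least $\xi_1^2>0$. If $x_1$ stays bounded while $x_1\to0$ or $|x_2|\to1$, the first factor is bounded away from $0$ and one term in the bracket tends to $1$. So (B) holds.

On the other hand, $f=\frac12x_2\ln x_1$ lies in $\F(\vphi)$. For $x=(1,0)$ and $y=(K,0)$ we have $\Delta_f=(0,\frac12\ln K)$ and $a=(1-1/K,0)$. Thus $\tau(\vphi)=\infty$, although $\vphi$ has $\eps$-perturbations with $\tau\le1+\eps$ for every $\eps>0$.
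\end{example}

\section{Conclusion}

All five descriptions of a Lipschitz gradient extend to statistical manifolds with one and the same constant, provided that the transport form is measured in the primal average of the metric. On dually flat manifolds of dimension at least two, freezing the metric preserves the constant only for quadratic potentials. After a small perturbation the loss can be made arbitrarily small under (B), while it is always infinite without (B). Theorem~\ref{thm:frozen} does not decide whether $\tau(\vphi)$ is finite for an individual potential satisfying (B). Example~\ref{ex:strip} shows that no criterion invariant under our perturbations can do so.

\appendix
\section{Proofs of auxiliary results}\label{app}

\subsection{Prescribing the Hessian along a geodesic}\label{app:jet}

\begin{proof}[Proof of Lemma~\ref{lem:jet}]
The curve $\gamma$ is an embedded arc. Extend $\gamma$ and $(A_t)$ to a slightly larger interval, and choose tubular coordinates $(t,z)$ in which $\gamma(t)=(t,0)$. Define a covector $p_t$ at $\gamma(t)$ by $p_t\circ P_t=\int_0^tA_ru\,dr$, and put
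\[
 f_0(t,z):=\int_0^t\la p_r,\dot\gamma(r)\ra\,dr+\sum_i\la p_t,\partial_{z_i}\ra\,z_i .
\]
Then $df_0=p_t$ at $\gamma(t)$. Differentiating $df_0\circ P_t$ gives $\Hess f_0(P_tu,P_t\,\cdot)=A_tu$. Hence $\dot\gamma(t)=\partial_t$ lies in the kernel of the symmetric form
\[
 B_t:=A_t(P_t^{-1}\cdot,P_t^{-1}\cdot)-\Hess f_0(\gamma(t)).
\]
The function $f_1:=\frac12\sum_{i,j}B_t(\partial_{z_i},\partial_{z_j})z_iz_j$ has zero differential along $\gamma$. Its covariant Hessian there is thus its coordinate Hessian, which is $B_t$. Take $f=f_0+f_1$.
\end{proof}

\subsection{Reduction to tests}\label{app:tests}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Let $\mathcal H$ be the finite-dimensional space of maps $\eta\mapsto c\eta+b$, with $c\in\R$ and $b\in\R^n$.

\emph{Step 1.} Fix $j$ and $\delta_j>0$. We show that there are finitely many tests in $\Omega_j$ such that every $f\in\F(2\vphi)$ passing them satisfies $\sup_{\Omega_j}|G_f-H_j|\le\delta_j$ for some $H_j\in\mathcal H$.

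Suppose not. Choose a dense sequence among the triples $(\xi,\xi',v)$ that occur in tests with $[\xi,\xi']\subset\Omega_j$. For each $k$ there is $f_k\in\F(2\vphi)$ that passes the first $k$ of them with $\sigma=1/k$, and such that $\sup_{\Omega_j}|G_{f_k}-H|>\delta_j$ for all $H\in\mathcal H$. Subtracting linear functions from the $f_k$, we may assume that all $G_{f_k}$ vanish at a fixed point of $\Omega_j$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $\Omega_j$ to a continuous map $G$. By density, for every nondegenerate segment $[\xi,\xi']\subset\Omega_j$ there is a scalar $c(\xi,\xi')$ with
\[
 G(\xi')-G(\xi)=c(\xi,\xi')\,(\xi'-\xi).
\]
Consider a ball in $\Omega_j$ with center $\xi_0$. Summing this identity around a nondegenerate triangle in the ball shows that $c$ has the same value on its three sides. Since $n\ge2$, it follows that $c(\xi_0,\cdot)$ is constant on the punctured ball. So $G$ agrees locally with elements of $\mathcal H$, and by connectedness with a single one. This contradicts the choice of the $f_k$.

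\emph{Step 2.} Fix a norm $\|\cdot\|_{\mathcal H}$ on $\mathcal H$. There are constants $C_j\ge1$ with
\[
 \sup_{\Omega_j}|H|\le C_j\|H\|_{\mathcal H},\qquad
 \|H\|_{\mathcal H}\le C_j\sup_{\Omega_j\cap\Omega_{j+1}}|H|\qquad\text{for all }H\in\mathcal H .
\]
Let $m_j>0$ be the infimum of $\delta\circ(\partial\vphi)^{-1}$ on $\Omega_j$. Choose a positive nonincreasing sequence $(\delta_i)$ with $C_i\delta_i\le2^{-i-3}\min_{j\le i}(m_j/C_j)$, and take the tests from Step~1.

If $f$ passes all of them, then $\|H_{i+1}-H_i\|_{\mathcal H}\le2C_i\delta_i$. So $(H_i)$ converges to some $H\in\mathcal H$, and for every $j$,
\[
 \sup_{\Omega_j}|G_f-H|\le\delta_j+C_j\sum_{i\ge j}2C_i\delta_i\le\frac{m_j}8+\frac{m_j}2\le m_j .
\]
This is \eqref{eq:close}.
\end{proof}

\end{document}
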